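# Tracking Contagion and Recovery in the SIS Model: Exact Rates and the Cost of a Large Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolling estimators have difficulty separating contagion from recovery in the Susceptible-Infected-Susceptible (SIS) model. We determine when the counts of infected allow this separation. For an endemic model with $T$ dates, groups of $n$ individuals and parameter paths of smoothness $s\ge 1/2$, the minimax error on each current rate is of exact order $T^{-s/(2s+1)}+x\log(1/x)$, where $x=\min\{n/(T^{2s}\log T),1/e\}$. The error increases with the population, and uniformly consistent tracking is possible if and only if $n=o(T^{2s}\log T)$. This barrier disappears for stochastic parameters with Ultra Long Run dynamics, where the optimal rate is $T^{-1/4}$ even in arbitrarily large populations. A differenced rolling estimator attains that rate, whereas Poisson local maximum likelihood with a growing window is inconsistent once $n$ is of order $T$.

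**Keywords:** SIS Model, Rolling Estimator, Quasi-Collinearity, Minimax Rate, Contagion Matrix, Ultra Long Run.

## 1 Introduction

The rates of an epidemic change over time and are usually monitored by re-estimating a model on recent data. Gourieroux, Jasiak (2021) formalize this practice as Temporally Local Maximum Likelihood (TLML) and apply it to the stochastic SIS model. They find that the regressors attached to contagion and recovery are quasi-collinear, and they recommend taking the recovery rate from another source. This leaves a basic question open. Is the difficulty a defect of the estimator, or is the information absent from the counts?

We answer this question for the exact binomial model in its endemic regime. We allow several groups, so that an entire contagion matrix has to be tracked. An endemic equilibrium alone cannot identify this matrix [see e.g. Anderson, May (1991)]. There are three results.

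i) When the parameter path is only known to be smooth, we obtain the minimax rate for all $n\ge(\log T)^2$, with no logarithmic gap. It is the usual nonparametric rate in moderate populations and then deteriorates as $n$ grows. Once $n$ reaches the order $T^{2s}\log T$, no estimator is uniformly consistent, even if the recovery rates are known to be constant.

ii) When the parameter follows an Ultra Long Run (ULR) process with unknown drift and volatility, its paths are rougher, yet the rate $T^{-1/4}$ is attainable and optimal in arbitrarily large populations.

iii) Under the same ULR dynamics, the Poisson TLML estimator with a growing window is driven to the boundary of the parameter set as soon as $n$ is of order $T$.

The mechanism is the following. A large epidemic stays near its moving equilibrium, and contagion is separated from recovery only by fluctuations of size $n^{-1/2}$ around it. A smooth path can conceal daily oscillations of size $T^{-s}$, and these can imitate the fluctuations of an epidemic with different rates. The increments of a ULR parameter are nearly unpredictable, so they reveal the speed at which the epidemic adjusts.

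For constant rates, it is known that the fluctuations of counts separate births from deaths [Ross, Taimre, Pollett (2006), Davison, Hautphenne, Kraus (2021)]. Other methods use individual event times [Temple, Terhorst (2026)]. The theory of local estimation keeps the noise level fixed, both for smooth parameters [Dahlhaus, Richter, Wu (2019), Truquet (2019)] and for stochastic ones [Nelson, Foster (1994), Livieri, Palmari (2026)]. It does not cover a design that degenerates as $n$ grows.

The closest results concern variance estimation from independent data. Wang, Brown, Cai, Levine (2008) show that an unknown mean of smoothness $s$ costs $T^{-2s}$. Kotekal (2024) obtains the rate $\log\log T/\log T$ when the means are merely bounded. We borrow their use of moment matching, together with the moment methods of Lindsay (1989) and Wu, Yang (2020). Here the whole law of a nonlinear count process has to be imitated, including its autocorrelations, by a parameter path chosen in advance. Our estimators adapt the differencing ideas of Anderson, Hsiao (1981) and Hall, Van Keilegom (2003).

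Section 2 defines the model and the estimators. Section 3 gives the optimal rates. Section 4 treats the one-group model and the TLML estimator, and Section 5 discusses the scope of the results. Appendix 1 contains three lemmas. The rates are proved in Appendices 2 to 4.

## 2 The Model and the Differenced Estimators

### 2.1 The model

There are $J$ groups of $n$ individuals. We observe the vectors $p_t$ of proportions infected, for $t=0,\dots,T$. The parameter $\theta=(A,c)$ consists of a contagion matrix $A=(a_{ij})$ and recovery rates $c_i$. Write $q=Ap$.

Given the parameter path and the past, with $p_{t-1}=p$ and $\theta_t=\theta$, the counts $np_{it}$ are independent with distributions
$$\mathcal B[n(1-p_i),q_i]*\mathcal B[np_i,1-c_i].\tag{2.1}$$
For $J=1$ this is the model of Gourieroux, Jasiak (2021, Corollary 3). With $\nabla y_t=y_t-y_{t-1}$, we have
$$\nabla p_t=Z(p_{t-1})\theta_t+n^{-1/2}\xi_t,\qquad [Z(p)\theta]_i=(1-p_i)q_i-c_ip_i.\tag{2.2}$$
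The $\xi_t$ are martingale differences with conditional variance $V(p_{t-1},\theta_t)$, where
$$V(p,\theta)=\operatorname{diag}[(1-p_i)q_i(1-q_i)+p_ic_i(1-c_i)].$$
The conditional mean $F(p,\theta)=p+Z(p)\theta$ is quadratic in $p$.

The endemic region $\Theta$ consists of the parameters with $a_{ij}>0$, $\sum_ja_{ij}<1$ and $0<c_i<1$, for which some $\alpha\in(0,1)^J$ satisfies $Z(\alpha)\theta=0$ and $(A\alpha)_i+c_i<1$ for all $i$. This equilibrium $\alpha=\alpha(\theta)$ is unique [Lajmanovich, Yorke (1976)]. For $J=1$, $\Theta=\{0<c<a<1\}$.

For a direction $v=(\dot A,\dot c)$, let $\Psi_\alpha(v)$ be the Jacobian of $p\mapsto Z(p)v$ at $\alpha$. With $\dot q=\dot A\alpha$,
$$\Psi_\alpha(v)=\operatorname{diag}(1-\alpha_i)\dot A-\operatorname{diag}(\dot q_i+\dot c_i),\qquad[\Psi_\alpha(v)\alpha]_i=[Z(\alpha)v]_i-\alpha_i\dot q_i.\tag{2.3}$$

These formulas have two consequences. First, the matrix $\Phi(\theta)=I+\Psi_\alpha(\theta)$ is nonnegative and satisfies $(\Phi\alpha)_i=(1-q_i)\alpha_i$. It is therefore a contraction for the norm $|y|_\theta=\max_i|y_i|/\alpha_i$. By the implicit function theorem, $\Theta$ is open and $\alpha(\cdot)$ is smooth. Second,
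$$v\mapsto\big(Z(\alpha)v,\Psi_\alpha(v)\big)\ \text{ is a linear bijection.}\tag{2.4}$$
Indeed, if both components vanish, then successively $\dot q=0$, $\dot c=0$ and $\dot A=0$. Hence $\theta$ is a smooth function of $(\alpha,\Phi)$.

### 2.2 The parameter dynamics

Fix a compact set $\Theta_0\subset\Theta$ with nonempty interior. The size $n$ may depend on $T$.

**Assumption A.1: Endemic regime.** We have $\theta_t=\theta(t/T)\in\Theta_0$, $np_0=\lfloor n\alpha(\theta_0)\rfloor$ and $n\ge(\log T)^2$.

The last condition makes extinction negligible. We combine A.1 with one of the next two assumptions.

**Assumption A.2: Smooth path.** Let $s\ge1/2$, $R>0$ and $k=\lceil s\rceil$. The path $\theta(\cdot)$ is deterministic. Its derivatives of orders $1,\dots,k-1$ are bounded by $R$, and
$$|\theta^{(k-1)}(\tau)-\theta^{(k-1)}(\tau')|\le R|\tau-\tau'|^{s-k+1}.$$
The set of such paths in $\Theta_0$ is denoted by $\mathcal C(s,R)$.

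**Assumption A.3: ULR dynamics.** The path starts in the interior of $\Theta_0$ and solves $d\theta=\mu(\theta)d\tau+\sigma(\theta)dW$. It is stopped if it reaches the boundary. The functions $\mu,\sigma$ are continuous and unknown, and $Q(\theta)=Z(\alpha)\sigma\sigma'Z(\alpha)'$ is positive definite on $\Theta_0$. The event that the path is not stopped on $[0,1]$ is denoted by $\mathcal E$.

The condition on $Q$ says that the equilibrium moves randomly. It allows constant recovery rates.

### 2.3 The estimators

Let $X_t=\Phi X_{t-1}+\xi_t$ be a stationary autoregression with innovation variance $V$ and variance $\Sigma$. Put $\Gamma_h=\operatorname{Cov}(\nabla^kX_t,\nabla^kX_{t-h})$. Expanding the differences and using $\operatorname{Cov}(X_t,X_{t-h})=\Phi^h\Sigma$ gives
$$\Gamma_k=(-1)^k(I-\Phi)^{2k}\Sigma,\qquad\Gamma_{k+1}=\Phi\Gamma_k.\tag{2.5}$$
Thus $\Gamma_k$ is invertible, and differencing removes the moving equilibrium without removing the information on $\Phi$. Below, $\operatorname{av}$ denotes the average over $T-L<t\le T$.

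**i) Smooth paths.** Take $L=\lceil T^{2s/(2s+1)}\rceil$ and $z_t=(t-T)/L$. Find the vector polynomial $\pi$ of degree at most $k-1$ that solves, for $l=0,\dots,k-1$, the linear equations
$$\operatorname{av}\,z_t^l\,\{\nabla p_t-Z(p_{t-1})\pi(z_t)\}=0,\tag{2.6}$$
$$n\operatorname{av}\,z_t^l\,\{\nabla^{k+1}p_t-[\nabla^kZ(p_{t-1})]\pi(z_t)\}(\nabla^kp_{t-k-1})'=0.\tag{2.7}$$
The estimator is $\pi(0)$. It is set arbitrarily if the system is singular.

**ii) ULR dynamics.** Take $L=\lceil\sqrt T\rceil$, $\varsigma^2=1/n+1/T$ and $e_t(\theta)=\nabla p_t-Z(p_{t-1})\theta$. The estimator minimizes $|g_0|+|g_1|+|g_2|$ over $\Theta_0$, where
$$\begin{aligned}g_0(\theta)&=\operatorname{av}\,e_t(\theta),\\ g_1(\theta)&=\varsigma^{-2}\operatorname{av}\,\{\nabla e_t(\theta)\,\nabla p_{t-1}'+V(p_{t-2},\theta)/n\},\\ g_2(\theta)&=\varsigma^{-2}\operatorname{av}\,\nabla e_t(\theta)\,\nabla p_{t-2}'.\end{aligned}\tag{2.8}$$

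## 3 Optimal Rates of Tracking

### 3.1 Smooth paths

Define
$$x=\min\Big\{\frac{n}{T^{2s}\log T},\frac1e\Big\},\qquad r_{n,T}=T^{-s/(2s+1)}+x\log\frac1x.$$
An estimator is any function of $p_0,\dots,p_T$, possibly randomized. In this subsection it may depend on $n,s,R$ and $\Theta_0$.

**Proposition 1:** Under A.1 and A.2, the minimax rate is $r_{n,T}$.

i) There are estimators $\hat\theta_T$ such that
$$\lim_{C\to\infty}\limsup_{T\to\infty}\sup_{\mathcal C(s,R)}P\big(|\hat\theta_T-\theta_T|>Cr_{n,T}\big)=0.$$
When $x\le T^{-1/20}$, the estimator (2.6)–(2.7) can be used.

ii) There is $\varepsilon_0>0$ such that, for all large $T$, each coordinate $\beta$ of $\theta$ and every estimator $\hat\beta$,
$$\sup_{\mathcal C(s,R)}P\big(|\hat\beta-\beta_T|\ge\varepsilon_0r_{n,T}\big)\ge1/4.$$

**Proof:** See Appendices 2 and 3.

For $n=T^\nu$ with $0<\nu<2s$, the rate is $T^{-s/(2s+1)}+n/T^{2s}$. Additional individuals never improve it, and they worsen it when $\nu>2s-s/(2s+1)$.

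**Corollary 1:** A contagion or recovery rate can be estimated uniformly consistently over $\mathcal C(s,R)$ if and only if $n=o(T^{2s}\log T)$. The condition is the same when the recovery rates are unknown constants.

**Proof:** The first statement follows from Proposition 1. For the second, see Appendix 3 d).

Beyond this threshold, information from outside the counts is necessary, whatever the estimation method.

### 3.2 ULR dynamics

**Proposition 2:** Assume A.1 and A.3.

i) If $J=1$, the estimator (2.8) satisfies $\hat\theta_T-\theta_T=O_P(T^{-1/4})$ on $\mathcal E$, for every sequence $n$. If $J\ge2$, the same holds whenever $n/T$ has a limit in $[0,\infty]$, except possibly for countably many limits in $(0,\infty)$.

ii) Suppose that $d\theta=-\kappa(\theta-\bar\theta)d\tau+\sigma dW$, with $\sigma$ constant and nonsingular. There is $\varepsilon_0>0$ such that, for all large $T$, every $n$, each coordinate $\beta$ and every estimator,
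$$P\big(\mathcal E,\ |\hat\beta-\beta_T|\ge\varepsilon_0T^{-1/4}\big)\ge\varepsilon_0.$$
This includes estimators that know $\kappa,\bar\theta$ and $\sigma$.

**Proof:** See Appendix 4.

**Remark 1:** The rates that rest on ULR dynamics use the unpredictability of the daily increments. By Proposition 1, a bound of order $T^{-1/2}$ on their size would not suffice. In a large population, the choice between stochastic and deterministic parameters therefore decides whether contagion can be estimated at all.

## 4 An Illustration

### 4.1 The one-group model

For $J=1$ we have $\alpha=1-c/a$, $\Phi=1-a+c$ and $V=\alpha c(2-a)$. The ratio $a/c$ is always estimated consistently by $1/(1-p_T)$. The difficulty lies in $a=(1-\Phi)/\alpha$. Its optimal errors are as follows.

| Population | Path in $\mathcal C(1/2,R)$ | ULR parameter |
|---|---|---|
| $n\le T^{3/4}$ | $T^{-1/4}$ | $T^{-1/4}$ |
| $n=T^\nu$, $3/4<\nu<1$ | $T^{\nu-1}$ | $T^{-1/4}$ |
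| $n=T$ | $\log\log T/\log T$ | $T^{-1/4}$ |
| $n\ge T\log T$ | no consistency | $T^{-1/4}$ |

Under ULR dynamics, the limiting first autocovariance of $\nabla p_t$ vanishes when $n/T=V(1-\Phi)^2/(\Phi Q)$. The instrument in $g_2$ is then uninformative, which explains the presence of $g_1$ in (2.8).

### 4.2 The Poisson TLML estimator

The estimator used by Gourieroux, Jasiak (2021, Section 4) maximizes
$$\sum_{t=1}^Tw(T-t)\{p_t\log F(p_{t-1},\theta)-F(p_{t-1},\theta)\}$$
over $(a,c)\in[0,1]^2$. We consider rolling weights $w(h)=\mathbf 1_{h<H}$ and geometric weights $w(h)=(1-1/H)^h$.

**Proposition 3:** Assume A.1, A.3, $J=1$ and $\liminf n/T>0$. Let $H\to\infty$ and $H/T\to0$. For every compact $\mathcal K\subset(0,1)^2$, the Poisson TLML estimator satisfies $P(\mathcal E,\ (\hat a,\hat c)\in\mathcal K)\to0$.

**Proof:** Suppose that $(\hat a,\hat c)\in\mathcal K$. The function $f(p)=1+\hat a(1-p)-\hat c$ is then bounded above and away from zero on $[0,1]$. Write $w_t=w(T-t)$, and let $\tilde p$ be the mean of the $p_{t-1}$ with weights $w_tp_{t-1}/f(p_{t-1})$. A linear combination of the two first-order conditions gives
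$$\sum_tw_t\frac{p_{t-1}-\tilde p}{f(p_{t-1})}\nabla p_t=-\hat a\sum_tw_t\frac{p_{t-1}(p_{t-1}-\tilde p)^2}{f(p_{t-1})}.\tag{4.1}$$

By Lemma 1 of Appendix 1, the $p_t$ are bounded away from zero with probability tending to one, and $E(p_t-p_{t-h})^2\le Ch/T$ for $h\ge1$. Hence $(\tilde p-p_T)^2=O_P(H/T)$.

Let $G(p)=\int_{\tilde p}^p(y-\tilde p)f(y)^{-1}dy$ and set $w(T)=0$. By Taylor's formula and summation by parts, the left side of (4.1) differs from
$$G(p_T)-\sum_{h=1}^T[w(h-1)-w(h)]\,G(p_{T-h})$$
by at most $C\sum_tw_t(\nabla p_t)^2$. Since $0\le G(p)\le C(p-\tilde p)^2$, the left side is $O_P(H/T)$.

By Lemma 1 again, the sum on the right of (4.1) is at least
$$C^{-1}\min_y\sum_{h=1}^{\lfloor H\rfloor}[\alpha(\theta_{T-h})-y]^2-O_P(H/T).$$
On $\mathcal E$, the rescaled increments of $\alpha(\theta)$ over the last $H$ dates converge in law to a Brownian motion with random variance $Q/(1-\Phi)^2>0$. So $T/H^2$ times the minimum converges in law to a positive variable. Then (4.1) forces $\hat a=O_P(1/H)$, whereas $a$ is bounded away from zero on $\mathcal K$. QED

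## 5 Concluding Remarks

Quasi-collinearity in the endemic SIS model has two sources. For an arbitrary smooth path and a large population, the counts do not contain the information. For a ULR parameter they do, but the Poisson local likelihood loses it and differencing recovers it.

The cost of a large population is a cost of aggregation. If a single group were reported in two halves, the difference between their proportions would follow an autoregression with coefficient $1-a_tp_{t-1}-c_t$ and no moving intercept.

The results assume exact counts and parameters bounded away from the epidemic threshold. We have not treated $s<1/2$, adaptation to $s$, optimal constants, or the exceptional ratios $n/T$ when $J\ge2$.

## Appendix 1: Stability and Gaussian Approximation

For a random quantity, $O(y)$ means that every $L^m$ norm is at most $C_my$, uniformly in $t,n,T$ and over $\mathcal C(s,R)$. By Hoeffding's inequality, $P(|\xi_{it}|>u)\le2e^{-2u^2}$. We write $\alpha_t=\alpha(\theta_t)$.

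**Lemma 1:** i) Under A.1 and either A.2 or A.3, $p_t-\alpha_t=O(n^{-1/2}+T^{-1/2})$. The probability that $\max_t|p_t-\alpha_t|$ exceeds a given positive constant decreases faster than any power of $T$.

ii) Under A.1 and A.2, let $\bar p_0=\alpha_0$ and $\bar p_t=F(\bar p_{t-1},\theta_t)$. Then $\bar p_t-\alpha_t=O(T^{-1/2})$, and $\nabla^j\bar p_t=O(T^{-\min(j,s)})$ for $1\le j\le k$ and $t\ge T/2$. Moreover,
$$\sqrt n(p_t-\bar p_t)=X_t+O(n^{-1/2}),\qquad X_t=\partial_pF(\bar p_{t-1},\theta_t)X_{t-1}+\xi_t,\quad X_0=0.$$
The process $X_t$ is a moving average of the $\xi_t$ with deterministic, geometrically decreasing coefficients.

**Proof:** The contraction in Section 2.1 is uniform on $\Theta_0$. So there is $\rho<1$ such that
$$|M_ty|_{\theta_t}\le\rho|y|_{\theta_{t-1}}\tag{a.1}$$
whenever $M_t-\Phi(\theta_t)$ and $\nabla\theta_t$ are small enough. Since $F$ is quadratic,
$$p_t-\alpha_t=M_t(p_{t-1}-\alpha_{t-1}-\nabla\alpha_t)+n^{-1/2}\xi_t,$$
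where $M_t$ is the Jacobian at the midpoint of $p_{t-1}$ and $\alpha_t$.

Consider the event that all $n^{-1/2}|\xi_t|$ and $|\nabla\theta_t|$ are below a small constant. On this event, induction shows that (a.1) applies at every date and that
$$|p_t-\alpha_t|\le C/n+C\sum_{h<t}\rho^h\big(n^{-1/2}|\xi_{t-h}|+|\nabla\theta_{t-h}|\big).$$
The condition on $\xi$ fails with probability at most $CTe^{-n/C}$, which is smaller than any negative power of $nT$. The condition on $\nabla\theta$ holds for large $T$ under A.2, and fails with probability at most $CTe^{-T/C}$ under A.3. This proves i). Setting $\xi=0$ gives the bound on $\bar p_t-\alpha_t$.

The same recursion for $p_t-\bar p_t$ has no term in $\nabla\alpha_t$, so $\sqrt n(p_t-\bar p_t)=O(1)$. This process satisfies the recursion of $X_t$ up to a quadratic term $O(n^{-1/2})$. Applying (a.1) gives the expansion.

Finally, apply the discrete Leibniz rule to the polynomial $F$:
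$$\nabla^j\bar p_t=[\Phi(\theta_t)+O(T^{-1/2})]\nabla^j\bar p_{t-1}+\text{remainder}.$$
The remainder is a sum of products of differences of total order $j$, in which each difference of $\bar p$ has order below $j$. By induction on $j$, it is $O(T^{-\min(j,s)})$. Then (a.1) gives the same bound for $\nabla^j\bar p_t$ when $t\ge jT/(2k)$. QED

Let $\mathcal H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Put $p_t^*=p_t+U_t/n$, where the $U_t$ are independent and uniform on $(-1/2,1/2)^J$. Rounding recovers $p_t$ from $p_t^*$.

**Lemma 2:** Let $p_{t-1}=p$ lie in a fixed compact subset of $(0,1)^J$, and let $\theta,\theta'\in\Theta_0$.

i) The conditional law of $p_t^*$ under $\theta$ and the law $N[F(p,\theta),V(p,\theta)/n]$ satisfy $\mathcal H^2\le C/n$.

ii) The conditional laws of $p_t$ under $\theta$ and $\theta'$ satisfy
$$\mathcal H^2\le C\{n|Z(p)(\theta'-\theta)|^2+|\theta'-\theta|^2\}.$$

**Proof:** By independence, it suffices to consider one group.

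i) Let $B$ be either binomial variable in (2.1), and $G$ a Gaussian variable with the same mean and variance. By Stirling's formula, the log-ratio of the densities of $B+U$ and $G$ is $O((1+|z|^3)/\sqrt n)$ at standardized values $|z|\le n^{1/6}$. The remaining tails have mass at most $C\exp(-n^{1/3}/C)$. So $\mathcal H^2\le C/n$.

Now pass successively from $B_1+U+B_2$ to $G_1+B_2$, to $G_1+B_2+U$, and to $G_1+G_2$. The middle step shifts a Gaussian variable with variance of order $n$ by at most $1/2$. Each step has $\mathcal H^2\le C/n$, and the triangle inequality concludes.

ii) Write the law as $P=B_{S,q}*B_{I,r}$, where $S=n(1-p_i)$, $I=np_i$ and $r=1-c_i$. Let $Df(y)=f(y)-f(y-1)$. We have
$$\partial_qB_{S,q}=-S\,DB_{S-1,q},\qquad B_{S,q}=B_{S-1,q}-q\,DB_{S-1,q}.$$
The derivative of $P$ along the segment from $\theta$ to $\theta'$ is therefore
$$\dot P=-(S\dot q+I\dot r)\,B_{S,q}*DB_{I-1,r}-S\dot q(q-r)\,DB_{S-1,q}*DB_{I-1,r}.$$
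The binomial Fisher information gives $\sum(DB_{S-1,q})^2/B_{S,q}=1/[Sq(1-q)]$, and likewise for $(I,r)$. By the Cauchy–Schwarz inequality,
$$\sum\frac{(f*g)^2}{P}\le\sum\frac{f^2}{B_{S,q}}\ \sum\frac{g^2}{B_{I,r}}.$$
Thus $\sum\dot P^2/P\le C(S\dot q+I\dot r)^2/n+C\dot q^2$, where $S\dot q+I\dot r=n[Z(p)(\theta'-\theta)]_i$. Integrating the derivative of $\sqrt P$ along the segment gives the bound. QED

We also use the elementary bound
$$\mathcal H^2[N(m,V),N(m',V')]\le C(|m-m'|^2+|V-V'|^2),$$
valid on compact sets of positive definite matrices. The next lemma is a weak form of a result of Kabanov, Liptser, Shiryaev (1986).

**Lemma 3:** Let $P,P'$ be two laws of a finite sequence, with the same initial distribution. Let $h_t$ be the value of $\mathcal H^2$ between their conditional laws at step $t$. If $E\sum_th_t\le\varepsilon$ under one of them, then their total variation distance is at most $C\varepsilon^{1/3}$.

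**Proof:** Say the bound holds under $P'$. Let $P''$ use the transitions of $P$ as long as $\sum_{u\le t}h_u\le\eta$, and those of $P'$ afterwards. Backward induction gives $\mathcal H^2(P'',P')\le\eta$, so the distance between $P''$ and $P'$ is at most $\sqrt{2\eta}$. The distance between $P$ and $P''$ is at most the $P''$-probability of a switch, which is at most $\varepsilon/\eta+\sqrt{2\eta}$. Take $\eta=\varepsilon^{2/3}$. QED

## Appendix 2: Upper Bound for Smooth Paths

Put $\delta=\sqrt n\,T^{-s}$. The quantities $\alpha,\Phi,V,\Gamma_h$ are evaluated at $\theta_T$. If $x=1/e$, any estimator with values in $\Theta_0$ attains the rate. Otherwise $\delta^2=x\log T$.

**a) The case $x\le T^{-1/20}$**

Here $\delta\to0$ and $\delta^2\le20\,x\log(1/x)$. Also $(L/T)^s$ and $L^{-1/2}$ are both of order $T^{-s/(2s+1)}$.

We first evaluate the equations at the Taylor polynomial $\pi_0$ of the path at the last date. It satisfies $\pi_0(0)=\theta_T$ and $\theta_t-\pi_0(z_t)=O(L^{-1/2})$. By (2.2), the left side of (2.6) is $O(L^{-1/2})$.

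Multiplied by $\sqrt n$, the expression in braces in (2.7) equals
$$\nabla^k\xi_t+\sqrt n[\nabla^kZ(p_{t-1})][\theta_t-\pi_0(z_t)]+\sqrt n\big\{\nabla^k[Z(p_{t-1})\theta_t]-[\nabla^kZ(p_{t-1})]\theta_t\big\}.$$
By Lemma 1, the second term is $O(L^{-1/2})$. Replacing $p$ by $\bar p$ in the third term changes it by $O(T^{-1/2})$, since $\theta_{t-j}-\theta_t=O(T^{-1/2})$ for $j\le k$. After this replacement it is a deterministic vector $d_t$, which is $O(\delta)$ by the Leibniz rule. The instrument is
$$\sqrt n\nabla^kp_{t-k-1}=\nabla^kX_{t-k-1}+O(\delta+n^{-1/2}).$$

The product of the instrument with $\nabla^k\xi_t$ contributes $k+1$ averages of martingale differences, each $O(L^{-1/2})$. Its product with $d_t$ contributes $O(\delta L^{-1/2}+\delta^2+T^{-s})$, because $d_t$ and the moving average coefficients of $X$ are deterministic. Hence all the equations are $O(L^{-1/2}+\delta^2)$ at $\pi_0$.

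We next examine the matrix of the system. Uniformly in $|v|\le1$,
$$\sqrt n[\nabla^kZ(p_{t-1})]v=\Psi_\alpha(v)\nabla^kX_{t-1}+O\big(\delta+n^{-1/2}+(L/T)^{1/2}\big).$$
By orthogonality of martingale differences,
$$\operatorname{av}\,z_t^l\,\xi_{t-i}\xi_{t-j}'-\mathbf 1_{i=j}V\int_{-1}^0z^ldz\longrightarrow0\quad\text{in }L^2.$$
The geometric decay of the coefficients of $X$ allows summation over $i$ and $j$. Up to sign and a uniform $o_P(1)$, the linear part of the system is therefore
$$\pi\mapsto\big(Z(\alpha)v_l,\ \Psi_\alpha(v_l)\Gamma_k\big)_{l<k},\qquad v_l=\int_{-1}^0z^l\pi(z)\,dz.$$
By (2.4), (2.5) and compactness, this map has a uniformly bounded inverse. The error is thus $O_P(L^{-1/2}+\delta^2)=O_P(r_{n,T})$.

**b) The case $T^{-1/20}<x<1/e$**

We reduce the problem to estimating a Gaussian variance in the presence of bounded means.

Take $L=\lceil T^{1/4}\rceil$ and $X_t^*=\sqrt n(p_t^*-\bar p_t)$. On the last $L$ dates, compare the transitions of $X^*$ with $N(\Phi X_{t-1}^*,V)$. Lemma 2 i) and Taylor's formula give
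$$h_t\le C(1+|X^*_{t-1}|^4)(1/n+L/T).$$
This is trivially true when $p_{t-1}$ is far from $\alpha$. Since $n\ge T^{19/20}$, we have $E\sum h_t\to0$. By Lemma 3, we may assume that $X^*$ is this Gaussian autoregression.

Retain $N=\lceil T^{1/5}\rceil$ dates in the window, separated from each other and from its start by at least $(\log T)^2$. By geometric mixing, the blocks $(X^*_{t-2k-1},\dots,X^*_t)$ at these dates are within $o(1)$, in total variation, of independent stationary blocks. The vectors
$$\sqrt n\,(\nabla^kp_t^*,\ \nabla^kp_{t-1}^*,\ \nabla^kp_{t-k-1}^*)$$
may therefore be treated as independent and Gaussian. Their means are $O(\delta)$ by Lemma 1. Their common covariance contains $\Gamma_k$ and $\Gamma_{k+1}$ as blocks. By polarization, it suffices to estimate $v$ from independent variables $Y_i\sim N(b_i,v)$, where $|b_i|\le C_0\delta$ and $v\le C_0$.

Let $M=\lfloor\log N/(4\log(1/x))\rfloor$. Then
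$$M\ge1,\qquad N^{-1/(4M)}\le x,\qquad\delta^2/M\le Cx\log(1/x)\le C.$$
With $G$ standard normal, define the Hermite polynomial $H(y,u)=E(y+\mathrm i\sqrt u\,G)^{2M}$, and put $\hat H(u)=N^{-1}\sum_iH(Y_i,u)$. For $0\le u\le v$,
$$E\hat H(u)=\frac1N\sum_iE(b_i+\sqrt{v-u}\,G)^{2M}\ge M!\,(v-u)^M,\qquad E\hat H(v)\le(C_0\delta)^{2M}.$$

Expand $H$ in powers of $y$. Since $\|Y_i^j\|_2\le(C\sqrt M)^j$ for $j\le2M$, and likewise for $G$, we get
$$\Big\|\sup_{0\le u\le C_0}|\hat H(u)-E\hat H(u)|\Big\|_2\le N^{-1/2}(C_1M)^M.$$
With probability at least $1-N^{-1/2}$, the supremum is at most $\eta=N^{-1/4}(C_1M)^M$.

Let $\hat v$ be the smallest $u\in[0,C_0]$ with $\hat H(u)\le(C_0\delta)^{2M}+\eta$, or $C_0$ if there is none. On the preceding event, $\hat v\le v$ and $M!\,(v-\hat v)^M\le(C_0\delta)^{2M}+2\eta$. Hence
$$0\le v-\hat v\le C\big(\delta^2/M+N^{-1/(4M)}\big)\le Cx\log(1/x).$$
Thus $\Phi=\Gamma_{k+1}\Gamma_k^{-1}$ is estimated at this rate. Also $p_T-\alpha=o_P(x)$ by Lemma 1. By (2.4), the rate carries over to $\theta_T$. QED

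## Appendix 3: Lower Bound for Smooth Paths

Fix the coordinate $\beta$. For $y\in(0,1)^J$ there is a direction $v(y)$, smooth in $y$, whose $\beta$-coordinate is one and which satisfies
$$Z(y)v(y)=0.\tag{a.2}$$
It is obtained by moving only one $a_{ij}$ and $c_i$, with $(1-y_i)y_j\dot a_{ij}=y_i\dot c_i$.

Fix an interior point $\theta^*$ of $\Theta_0$, with equilibrium $\alpha$, and let $v=v(\alpha)$. Let $b$ be a smooth function supported in $(-1/2,1/2)$, with $b(0)=1$. For $\psi\in(0,1)$ and a small constant $\varepsilon$, set
$$\Delta=\varepsilon\psi,\qquad L=\lceil T\psi^{1/s}\rceil,\qquad b_t=b((T-t)/L).$$
The path $\theta^*+\Delta b(T(1-\tau)/L)v$ has constant equilibrium $\alpha$. It belongs to $\mathcal C(s,R/2)$, because $\Delta(T/L)^s\le\varepsilon$.

We construct two priors whose values of $\beta_T$ are separated by at least $\Delta/2$, and whose laws for the data are within $1/2$ in total variation. Every estimator then errs by at least $\Delta/4$, with probability at least $1/4$, on some path. It suffices to do this when $\psi$ is the larger of the two terms of $r_{n,T}$.

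**a) The term $\psi=T^{-s/(2s+1)}$**

Compare the path above with the constant path $\theta^*$. Under the latter, $p_t-\alpha=O(n^{-1/2})$ by Lemma 1 ii). So $nE|Z(p_{t-1})v|^2\le C$ by (a.2). Lemma 2 ii) gives $E\sum h_t\le CL\Delta^2\le C\varepsilon^2$, and Lemma 3 concludes.

**b) The term $\psi=x\log(1/x)\ge T^{-s/(2s+1)}$: the priors**

We first note that
$$L/n\to0.\tag{a.3}$$
For $1/2\le s<1$, the ratio $\psi^{1/s}/x$ is bounded, so $L/n\le CT^{1-2s}/\log T$. For $s\ge1$, the bound $\log(1/x)\le C\log T$ gives $n\ge\psi T^{2s}/C\ge T^{3/2}/C$.

Let $B$ be a right inverse of $Z(\alpha)$ that moves only the coefficients $a_{ii}$. For $j=0,1$, the path equals $\theta^*$ up to date $T-L$. Afterwards,
$$\theta_t^j=\theta^*+j\Delta b_tv+n^{-1/2}Bu_t^j.\tag{a.4}$$
The random vectors $u_t^j$ are drawn before the epidemic starts. The last term is interpolated by the functions $b(T\tau-t)$, whose supports are disjoint.

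To choose the $u_t^j$, consider the linear models
$$X_t=\Phi_t^jX_{t-1}+u_t^j+\zeta_t^j,\qquad\zeta^j_t\ \text{independent }N(0,V_t^j),\tag{a.5}$$
where $\Phi_t^j$ and $V_t^j$ are evaluated at $\alpha$ and $\theta^*+j\Delta b_tv$. Stacking the $L$ dates gives
$$\mathbf A_jX=u^j+\zeta^j+y^j.$$
Here $\mathbf A_j$ is block bidiagonal, $\zeta^j$ has diagonal variance $\mathbf V_j$, and $y^j=(\Phi^j_{T-L+1}X_{T-L},0,\dots,0)$.

Let $\|\cdot\|_*$ be the larger of the maximal absolute row sum and the maximal absolute column sum. This norm is submultiplicative. Since $\Phi(\theta^*)$ is a contraction, $\|\mathbf A_0^{-1}\|_*\le C$. Hence $\mathbf G=\mathbf A_1\mathbf A_0^{-1}$ satisfies $\|\mathbf G-I\|_*\le C\Delta$. Also $\|\mathbf V_1-\mathbf V_0\|_*\le C\Delta$. Define
$$\mathbf S_0=\lambda\Delta I,\qquad\mathbf S_1=\mathbf G(\mathbf S_0+\mathbf V_0)\mathbf G'-\mathbf V_1.\tag{a.6}$$
Then $\|\mathbf S_1-\lambda\Delta I\|_*\le C\Delta+C\lambda\Delta^2$. Fix $\lambda$ large, and then $\varepsilon$ small, so that this is at most $\lambda\Delta/2$. The binomial series provides symmetric square roots with $\|\mathbf S_j^{1/2}\|_*\le2\sqrt{\lambda\Delta}$.

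Set $u^j=\mathbf S_j^{1/2}\eta$. The $JL$ coordinates of $\eta$ are independent and follow the $M$-point Gauss quadrature rule of $N(0,1)$, with
$$M=\lceil4\log T/\log(1/x)\rceil.$$
We use the following classical properties of this law. It is symmetric and supported in $[-2\sqrt M,2\sqrt M]$. It has the Gaussian moments up to order $2M-1$. By the quadrature remainder formula, its even moments never exceed the Gaussian ones.

Since $M\Delta\le C\varepsilon x\log T$, we have
$$n^{-1/2}|u_t^j|\le C\sqrt{M\Delta/n}\le C\sqrt\varepsilon\,T^{-s}.$$
For small $\varepsilon$, both priors are therefore carried by $\mathcal C(s,R)$. Their values of $\beta_T$ are separated by $\Delta-O(T^{-s})\ge\Delta/2$.

**c) Comparison of the two laws**

The data up to date $T-L$ have the same law under both priors. Put $X_t=\sqrt n(p_t^*-\alpha)$, so that $X_{T-L}=O(1)$. We proceed in three steps.

*Step 1: linearization.* By (a.2) and $Z(\alpha)B=I$,
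$$\sqrt n\,[F(p_{t-1},\theta_t^j)-\alpha]=\Phi_t^jX_{t-1}+u_t^j+\text{error}.$$
This error and $V(p_{t-1},\theta^j_t)-V^j_t$ are both bounded by $C(1+|X_{t-1}|^2+|u_t^j|^2)/\sqrt n$. Treat $u^j$ as part of the initial state. By Lemma 2 i), the exact transitions and those of (a.5) satisfy
$$h_t\le C(1+|X_{t-1}|^4+|u_t^j|^4)/n.$$
This bound is trivial far from $\alpha$, where the exact transitions may be extended arbitrarily. The fourth moments are bounded under (a.5). By (a.3) and Lemma 3, replacing the epidemic by (a.5) costs $o(1)$ in total variation.

*Step 2: Gaussian replacement.* Replace the coordinates of $\eta$ by standard normal variables, one at a time. Condition on $X_{T-L}$ and on the other coordinates, and standardize $\zeta^j$. One replacement then amounts to comparing $\tau\eta_1+G$ with $\tau G'+G$, where $G,G'$ are independent standard normal and $\tau^2\le C\Delta$.

Expand the two densities in Hermite polynomials. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most
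$$\Big\{\sum_{m\ge2M}\frac{\tau^{2m}(E\eta_1^m-EG^m)^2}{m!}\Big\}^{1/2}\le2\tau^{2M},$$
because $(EG^m)^2\le m!$. For small $\varepsilon$ we have $\tau^2\le\sqrt x$, so $\tau^{2M}\le T^{-2}$. The $JL$ replacements cost $o(1)$.

*Step 3: equal covariances.* Given $X_{T-L}$, the vector $\mathbf A_1X$ is now Gaussian under both hypotheses. By (a.6), its covariance is $\mathbf S_1+\mathbf V_1$ in both cases. The means differ by $\mathbf Gy^0-y^1$, whose Euclidean norm is at most $C\Delta|X_{T-L}|$. The distance between the two laws is at most $C\varepsilon$.

The total distance is at most $C\varepsilon+o(1)\le1/2$. This proves Proposition 1 ii). QED

**d) Constant recovery rates**

Suppose that $x$ is bounded away from zero along a subsequence. Repeat b) and c) with $b_t\equiv1$ and $L=T$. Condition (a.3) holds because $n\ge T\log T/C$. Both hypotheses have the same $p_0$, since they have the same initial equilibrium. The recovery rates in (a.4) are now constant, and $\Delta$ does not tend to zero. This completes the proof of Corollary 1. QED

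## Appendix 4: ULR Dynamics

Here $L=\lceil\sqrt T\rceil$, and $\alpha,\Phi,V,Q$ are evaluated at $\theta_T=\theta(1)$. By Lemma 1, $\nabla p_t=O(\varsigma)$. Within the window, $\theta_t-\theta_T=O(T^{-1/4})$.

**a) The equations at the true value**

By (2.2),
$$\nabla e_t(\theta)=[\nabla Z(p_{t-1})](\theta_{t-1}-\theta)+\nu_t,\qquad\nu_t=Z(p_{t-1})\nabla\theta_t+n^{-1/2}(\xi_t-\xi_{t-1}).\tag{a.7}$$
At $\theta=\theta_T$, the first term is $O(\varsigma T^{-1/4})$.

Reveal the variables in the order $\theta_1,p_1,\theta_2,p_2,\dots$ Then $\nabla\theta_t$ is a martingale difference up to $O(1/T)$, and $\xi_t$ is an exact one. So $\nu_t\nabla p_{t-2}'$ is a sum of three martingale differences of size $O(\varsigma^2)$, plus $O(\varsigma/T)$. The same holds for
$$\nu_t\nabla p_{t-1}'+V(p_{t-2},\theta_{t-1})/n,$$
because $n^{-1/2}\xi_{t-1}\nabla p_{t-1}'$ has conditional mean $V(p_{t-2},\theta_{t-1})/n$. Using (2.2) directly for $g_0$, we obtain
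$$|g_0(\theta_T)|+|g_1(\theta_T)|+|g_2(\theta_T)|=O(T^{-1/4}).\tag{a.8}$$

**b) Identification**

Work on $\mathcal E$, along a sequence with $1/(n\varsigma^2)=1/(1+n/T)\to\omega\in[0,1]$. The same martingale argument gives, in probability,
$$\varsigma^{-2}\operatorname{av}\,\nu_t\nabla p_{t-1}'\to-\omega V,\qquad\varsigma^{-2}\operatorname{av}\,\nu_t\nu_t'\to(1-\omega)Q+2\omega V.$$
Uniformly in $|v|\le1$, we have $[\nabla Z(p_{t-1})]v=\Psi_\alpha(v)\nabla p_{t-1}+o(\varsigma)$. In particular, (a.7) with $\theta=0$ gives $\nabla p_t=\Phi\nabla p_{t-1}+\nu_t+o(\varsigma)$.

It follows that $\varsigma^{-2}\operatorname{av}\,\nabla p_t\nabla p_{t-j}'\to\gamma_j$ for $j=0,1$, where
$$\gamma_0=\Phi\gamma_0\Phi'+(1-\omega)Q+\omega(2V-\Phi V-V\Phi'),\qquad\gamma_1=\Phi\gamma_0-\omega V.$$
With $X$ as in Section 2.3, the unique solution is
$$\gamma_0=(1-\omega)\sum_{h\ge0}\Phi^hQ\Phi'^h+\omega\operatorname{Var}(\nabla X_t),$$
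which is positive definite.

Let $v=\theta-\theta_T$. Uniformly on $\Theta_0$, the increment of $(g_0,g_1,g_2)$ between $\theta_T$ and $\theta$ equals $\Lambda(v)+o_P(1)|v|$, where
$$\Lambda(v)=\Big(-Z(\alpha)v,\ -\Psi_\alpha(v)\gamma_0+\omega[V(\alpha,\theta)-V(\alpha,\theta_T)],\ -\Psi_\alpha(v)\gamma_1\Big).$$
By (a.8), Proposition 2 i) follows once $\inf_{v\ne0}|\Lambda(v)|/|v|>0$ almost surely.

By (2.4), this holds when $\omega=0$ or when $\gamma_1$ is invertible. The matrix $\gamma_1$ is affine in $\omega$, and it is invertible at $\omega=1$ by (2.5). For each $\theta(1)$, it is therefore singular for at most $J$ values of $\omega$. Only countably many values can be singular with positive probability. This proves the claim for $J\ge2$.

Let $J=1$, and suppose that the infimum is zero. Take a minimizing sequence with $v\to v_\infty$ and $v/|v|\to(\dot a,\dot c)$. Both limits are annihilated by $Z(\alpha)$. So $\dot q=\alpha\dot a$ is nonzero, $\alpha\dot c=(1-\alpha)\dot q$, and $\Psi_\alpha(\dot a,\dot c)=-\dot q$ by (2.3).

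Since $V$ is quadratic in $\theta$, its increment equals its derivative at the midpoint applied to $v$. The limiting midpoint $(\bar a,\bar c)$ has equilibrium $\alpha$, so $\alpha\bar a+\bar c=\bar a<1$. The second component of $\Lambda(v)/|v|$ therefore tends to
$$\dot q\,[\gamma_0+2\omega(1-\alpha)(1-\bar a)]\ne0,$$
a contradiction. Every $\omega$ is covered, and arbitrary sequences $n$ follow by passing to subsequences. QED

**c) Lower bound**

Let $t_0=T-L$. Condition on the event that the path has not been stopped by date $t_0$ and is then at distance at least $r$ from the boundary. For small $r>0$, this event has probability bounded away from zero, so the moment bounds above remain valid.

Over the remaining dates, $\theta$ stays near $\theta_{t_0}$ and $p$ stays near $\alpha_{t_0}$, except with probability smaller than any negative power of $T$. We may thus ignore the stopping, extend the definitions arbitrarily on the exceptional event, and use $h_t\le1$ there.

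Let $\Delta=\varepsilon T^{-1/4}$. With $v(\cdot)$ from (a.2), define the predictable shift
$$d_t=\Delta\,\frac{t-t_0}{L}\,v(y_{t-1}),\qquad y_t=\begin{cases}p_t&\text{if }n\ge T,\\ \alpha(\theta_t)&\text{if }n<T.\end{cases}$$
Let $P$ be the law of $(\theta_t,p_t)$. Let $P'$ be the law, with the same history up to $t_0$, under which $(\theta_t+d_t,p_t)$ follows the model.

Under $P$, Lemma 1 gives $\nabla y_t=O(T^{-1/2})$ in both cases. The Gaussian transitions of $\theta_t$ under the two laws therefore satisfy
$$E\mathcal H^2\le CT\,E|d_t-e^{-\kappa/T}d_{t-1}|^2\le C\Delta^2.$$
Next, $Z(p_{t-1})d_t$ is zero if $n\ge T$, and is $O(\Delta n^{-1/2})$ if $n<T$. By Lemma 2 ii), the transitions of $p_t$ also satisfy $E\mathcal H^2\le C\Delta^2$.

The sum over all steps is at most $CL\Delta^2\le C\varepsilon^2$. By Lemma 3, the distance between $P$ and $P'$ is at most $1/2$ for small $\varepsilon$. By construction,
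$$P(|\hat\beta-\beta_T|<\Delta/2)=P'(|\hat\beta-\beta_T-\Delta|<\Delta/2).$$
The two events are disjoint, so this common probability is at most $3/4$. Since $\mathcal E$ has conditional probability tending to one, removing the conditioning proves Proposition 2 ii). QED
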